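# Trade-off between Readouts and Repetitions in Quantum Feature Maps Built from One Fixed Gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum feature map can be made deeper instead of wider by repeating one data-dependent gate. Goto, Tran, and Nakajima showed that this sequential scenario is universal on finite input sets, but their approximation rate $K^{-1/d}$ for $K$ readouts uses a growing number of qubits. We study the rate of the sequential scenario for bounded Lipschitz functions on $[0,1]^d$, with $d$ fixed and exact expectation values. We construct a Hölder continuous gate on $\lceil\log_2(2d+3)\rceil$ qubits that depends on neither the target nor the accuracy. With $K$ readouts at chosen depths at most $R$, its uniform error is $O((K\log R)^{-1/d})$ whenever $C\log^*R\le K\le 2^{c\sqrt{\log R}}$. No gate on a fixed number of qubits improves on this by more than a constant factor. For all other $K\le R^c$, including $K=1$, the same gate is optimal up to a factor polylogarithmic in the inverse error. For $d\ge2$, a continuous universal gate can save at most one qubit over ours and cannot be continuously differentiable.

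---

Many quantum machine learning models encode a classical input in a quantum state and train a linear combination of expectation values [1]. The encoding then decides which functions can be learned. Since qubits are scarce, it is natural to ask how much expressivity can be gained by running a small circuit for longer.

Goto, Tran, and Nakajima [2] examined the universal approximation property (UAP) in two scenarios. In the parallel scenario, $K$ observables approximate Lipschitz functions of $d$ variables with error $O(K^{-1/d})$, and the number of qubits grows as the error decreases. In the sequential scenario, one single-qubit rotation is repeated $n$ times. They proved the UAP on finite input sets with rationally independent angles, and showed that it fails on an interval for a continuous angle. They gave no rate for this scenario.

Later work obtains universality with few qubits by placing trainable gates between the encoding gates. One qubit suffices [3], and so do $O(\log d)$ qubits when a fixed gate encodes all coordinates [4]. Error bounds for trainable circuits appear in Refs. [5,6]. Kolmogorov's superposition theorem has also been combined with the parallel feature state [7]. In these models the circuit changes with the target. Classical networks of fixed size can store a target in one large parameter [8], even with optimal bit length [9], and a purpose-built network then decodes it. A repetition number can do much less: it only multiplies eigenphases that were fixed in advance.

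In this Letter, we show how far the rate $K^{-1/d}$ can be improved by repetition alone. Over a wide range of $K$, depth $R$ gains a factor of order exactly $(\log R)^{-1/d}$, and one gate attains this gain at every accuracy. Proofs are given in the Supplementary Material.

*Quantum feature framework.—* Let $\mathcal X=[0,1]^d$. A gate is a map $V:\mathcal X\to U(D)$. A readout of a Hermitian observable $O$ at depth $n$ is the basis function
$$
\psi_{n,O}(\boldsymbol x)=\langle0|V(\boldsymbol x)^{-n}\,O\,V(\boldsymbol x)^n|0\rangle. \tag{1}
$$
Let $\mathcal F_V(K,R)$ be the set of functions
$$
f=\sum_{k=1}^K w_k\psi_{n_k,O_k},\qquad w_k\in\mathbb R,\quad n_k\in\{0,\dots,R\}. \tag{2}
$$
This applies the linear output of Ref. [2] to its sequential circuits, much as in time multiplexing [10]. The sequential result of Ref. [2] concerns $K=1$. We say that $V$ has the UAP if $\mathcal F_V=\bigcup_{K,R}\mathcal F_V(K,R)$ is dense in $C(\mathcal X)$.

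Let $\mathcal G$ consist of the functions $g:\mathcal X\to[-1,1]$ that are 1-Lipschitz in the Euclidean norm. The worst-case error is
$$
\mathcal E_V(K,R)=\sup_{g\in\mathcal G}\ \inf_{f\in\mathcal F_V(K,R)}\|g-f\|_\infty. \tag{3}
$$
Logarithms have base 2, and $\log^*R$ is the number of logarithms needed to bring $R$ to at most 1. Unless stated otherwise, constants depend only on $d$.

*Sequential scenario.—* Put $D=2d+3$. Choose an orthonormal basis $|*\rangle,|j,\pm\rangle$, $0\le j\le d$, whose uniform superposition is $|0\rangle$. Given real functions $s_j,t_j$ on $\mathcal X$, define
$$
V|*\rangle=|*\rangle,\qquad V|j,\pm\rangle=e^{2\pi i(s_j\pm t_j)}|j,\pm\rangle,
$$
$$
O=\frac D2\sum_{j=0}^d\big(|*\rangle\langle j,-|-|*\rangle\langle j,+|+\text{h.c.}\big). \tag{4}
$$
The basis functions are
$$
\psi_n:=\psi_{n,O}=2\sum_{j=0}^d\sin(2\pi ns_j)\sin(2\pi nt_j). \tag{5}
$$
After padding with the identity, $V$ acts on $\lceil\log(2d+3)\rceil$ qubits.

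**Result 1 (Approximation by one fixed gate).** *For every $d\ge1$ there are constants $c,C>0$ and functions $s_j,t_j$, Hölder continuous with every exponent below one, such that the gate in Eq. (4) satisfies the following for all integers $R\ge4$ and $K\ge1$.*

*(a) If $C\log^*R\le K\le2^{c\sqrt{\log R}}$, then $\mathcal E_V(K,R)=O\big((K\log R)^{-1/d}\big)$.*

*(b) $\mathcal E_V(1,R)=O\big((\log\log R/\log R)^{1/d}\big)$. Moreover, every continuous $g:\mathcal X\to[-1,1]$ is a uniform limit of functions $\psi_n$.*

*(c) If $K\le R^c$, then $\mathcal E_V(K,R)=O(K^{-1/d})$.*

*All approximators use the single observable in Eq. (4) and weights $|w_k|=O(1)$.*

Part (c) recovers the parallel rate of Ref. [2] at polynomial depth with a fixed number of qubits. Part (a) improves that rate. In part (b), the only trained parameter is the integer $n$.

The construction rests on an exact cancellation. If $Q$ divides $n$, the $j$th term of Eq. (5) vanishes whenever $(s_j,t_j)$ lies on the lines of the square grid of spacing $1/Q$. The pair can travel along these lines without affecting any such readout. This lets a continuous gate imitate a discontinuous single-qubit encoding at many depths simultaneously, and the step can be repeated on finer grids.

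Several ingredients are borrowed. Shifted families of cubes come from Kolmogorov and Ostrand [11]. Keeping each pair in a one-dimensional set is akin to Sternfeld's use of dendrites [12], and Kahane [13] connected superpositions with trigonometric series. For the sharp rate we combine a Kashin-type representation [14] with Spencer's discrepancy theorem [15].

*Approximation rate.—* A counting argument of the kind used for nonlinear widths [16] gives the matching lower bound.

**Result 2 (Lower bound).** *For every map $V:\mathcal X\to U(D)$, continuous or not, and all $K,R\ge1$,*
$$
\mathcal E_V(K,R)\ge\tfrac14\Big[3K\big(D^2+\log(R+1)\big)\Big]^{-1/d}. \tag{6}
$$

Result 2 allows arbitrary observables and weights. In the range of Result 1(a), our gate therefore has
$$
\mathcal E_V(K,R)=\Theta\big((K\log R)^{-1/d}\big), \tag{7}
$$
which is optimal for any fixed $D$, up to a constant depending on $D$. For every other $K\le R^c$, parts (b) and (c) are within a factor $O(\log^{2/d}(K\log R))$ of Eq. (6). In particular, the least depth $R$ at which one readout of our gate reaches error $\varepsilon$ satisfies
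$$
\Omega(\varepsilon^{-d})\le\log R\le O\big(\varepsilon^{-d}\log(1/\varepsilon)\big).
$$

*Size and smoothness of the gate.—* Our gate has fixed eigenvectors and irregular eigenphases. Neither its size nor its regularity can be improved by much, even with input-dependent eigenvectors and unlimited readouts.

**Result 3 (Necessary conditions for the UAP).** *Let $d\ge2$. If a continuous gate $V:\mathcal X\to U(D)$ has the UAP, then $D\ge d+2$, and $V$ is not continuously differentiable on any nonempty open set.*

Since $2d+3<2(d+2)$, our gate is within one qubit of the minimum for $d\ge2$.

*Conclusion.—* In the range of Eq. (7), the accuracy obtainable by repeating a gate is governed by the number of bits needed to list the chosen depths. The logarithmic gaps outside that range and the exact minimal dimension remain open. These results concern expressivity in a noiseless model and do not assert a computational quantum advantage.

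### References

[1] V. Havlíček et al., Nature **567**, 209 (2019); M. Schuld and N. Killoran, Phys. Rev. Lett. **122**, 040504 (2019).

[2] T. Goto, Q. H. Tran, and K. Nakajima, Phys. Rev. Lett. **127**, 090506 (2021); arXiv:2009.00298.

[3] A. Pérez-Salinas et al., Phys. Rev. A **104**, 012405 (2021).

[4] A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe, and V. Dunjko, Phys. Rev. Research **7**, 043282 (2025).

[5] L. Gonon and A. Jacquier, arXiv:2307.12904; Z. Yu et al., arXiv:2310.07528.

[6] O. Shaya and L. Pira, arXiv:2611.30789.

[7] S. V. Dzhenzher, arXiv:2610.41608.

[8] D. Yarotsky, arXiv:2102.10911.

[9] Z. Cheng, L.-L. Wang, and Z. Wang, arXiv:2609.35628.

[10] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

[11] A. N. Kolmogorov, Dokl. Akad. Nauk SSSR **114**, 953 (1957); P. A. Ostrand, Bull. Amer. Math. Soc. **71**, 619 (1965).

[12] Y. Sternfeld, Houston J. Math. **19**, 483 (1993).

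[13] J.-P. Kahane, J. Approx. Theory **13**, 229 (1975).

[14] B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334 (1977); Y. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).

[15] J. Spencer, Trans. Amer. Math. Soc. **289**, 679 (1985); L. Lovász, J. Spencer, and K. Vesztergombi, European J. Combin. **7**, 151 (1986).

[16] V. N. Temlyakov, Math. Notes **63**, 785 (1998).

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Lemma 6.3 and Theorem 4.12.

[18] A. G. Vitushkin and G. M. Henkin, Russian Math. Surveys **22**(1), 77 (1967).

[19] W. Hurewicz and H. Wallman, *Dimension Theory* (Princeton, 1941), Theorems IV 3 and VI 7.

---

# Supplementary Material

## I. Construction of the gate

A *code with modulus $P$* is any function $a:\mathcal X\to P^{-1}\mathbb Z$, where $P$ is a positive integer. No continuity is required. The first lemma shows that one gate can imitate a whole sequence of codes. We write $\omega_g$ for the modulus of continuity of $g$.

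**Lemma S1.** *For $T=2,4,8,\dots$, let $a_T$ be a code with modulus $P_T$, where $T\le\log P_T=O(T)$. There are a constant $C_1$ and functions $s_j,t_j$, Hölder continuous with every exponent below one, with the following property. For every $T$ and every sum $f=\sum_{k=1}^Kw_k\sin(2\pi m_ka_T)$ with integer $m_k$, there are depths $n_k\le2^{C_1T}$ such that all $g\in C(\mathcal X)$ satisfy*
$$
\Big\|g-\sum_kw_k\psi_{n_k}\Big\|_\infty\le\|g-f\|_\infty+\omega_g(\sqrt d\,2^{-T})+O\Big(2^{-T}\sum_k|w_k|\Big). \tag{S1}
$$

*Proof.—* Set $Q_2=4$ and $Q_{2T}=Q_TP_T^3$. Then $Q_T\ge2^T$, and summing a geometric series gives $Q_{2T}\le2^{C_1T}$ for some $C_1$. Define the nested grids
$$
\Gamma_T=\{(s,t)\in\mathbb R^2:\ Q_Ts\in\mathbb Z\ \text{ or }\ Q_Tt\in\mathbb Z\}.
$$
For $0\le j\le d$ we construct maps $\zeta_j^T:\mathbb R^d\to\Gamma_T$ with a common Lipschitz bound $L_T\ge1$. We start from $\zeta_j^2=0$ and $L_2=1$. To pass from $T$ to $2T$, write $Q=Q_T$, $P=P_T$, and $h=1/(L_TQ)\le2^{-T}$.

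First, we choose a partition of unity. Let
$$
\rho_j(\boldsymbol x)=(6d+6)\min_{1\le i\le d}\operatorname{dist}\Big(\frac{x_i}h-\frac j{d+1},\ \mathbb Z\Big).
$$
For each coordinate $i$, the distance is smaller than $1/(2d+2)$ for at most one $j$. There are $d$ coordinates and $d+1$ values of $j$, so $\max_j\rho_j\ge3$ everywhere. Hence the functions
$$
\lambda_j=\frac{(\rho_j-2)_+}{\sum_{j'}(\rho_{j'}-2)_+}
$$
are nonnegative, sum to one, and have Lipschitz constant $O(1/h)$.

The components of $\{\rho_j>0\}$ are cubes of side $h$, which we call $j$-cubes. Within each, $\{\rho_j\ge1\}$ is a smaller concentric cube. Let $r_j:\mathbb R^d\to\mathbb R^d$ collapse every smaller cube to its center. Explicitly, $r_j$ acts on each coordinate by a function that is constant on the sides of the smaller cubes and linear across the gaps. It has Lipschitz constant $3d+3$ and moves each coordinate by at most $h/2$.

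Next, we define the new maps. For a $j$-cube with center $\boldsymbol z$, let $\bar{\boldsymbol z}$ be the point of $\mathcal X$ nearest to $\boldsymbol z$. Choose a constant-speed path $\gamma_{\boldsymbol z}:[0,1]\to\Gamma_T$ of length at most $2/Q$, from $\zeta_j^T(\boldsymbol z)$ to a point $(s,t)$ with
$$
Qs\in\mathbb Z,\qquad Qt\in a_T(\bar{\boldsymbol z})+\mathbb Z. \tag{S2}
$$
Such a path moves along the grid to a vertical line and then along that line. With $\boldsymbol z$ the center of the $j$-cube containing $\boldsymbol x$, put
$$
\zeta_j^{2T}(\boldsymbol x)=
\begin{cases}
\zeta_j^T(r_j(\boldsymbol x)),&\rho_j(\boldsymbol x)\le1,\\[2pt]
\gamma_{\boldsymbol z}(\rho_j(\boldsymbol x)-1),&1\le\rho_j(\boldsymbol x)\le2,\\[2pt]
\gamma_{\boldsymbol z}(1)+\Big(\dfrac{\arcsin(\lambda_j(\boldsymbol x)/2)}{2\pi QP^2},\,0\Big),&\rho_j(\boldsymbol x)\ge2.
\end{cases} \tag{S3}
$$
The formulas agree on their overlaps. The first two take values in $\Gamma_T$. The third has second coordinate in $(QP)^{-1}\mathbb Z$. Thus all values lie in $\Gamma_{2T}$, as the induction requires.

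By the choice of $h$, we may take $L_{2T}=O(L_T+1/(Qh))=O(L_T)$, so $L_T\le T^{O(1)}$. We also have
$$
\|\zeta_j^{2T}-\zeta_j^T\|_\infty=O(L_Th+1/Q)=O(1/Q_T).
$$
For $0<\sigma<1$, the $\sigma$-Hölder seminorm of this difference is therefore at most $2^{-(1-\sigma)T}T^{O(1)}$, which is summable over $T$. The maps converge to a limit $\zeta_j=(s_j,t_j)$ that is $\sigma$-Hölder for every $\sigma<1$, and
$$
\|\zeta_j-\zeta_j^{2T}\|_\infty=O(1/Q_{2T}). \tag{S4}
$$

Finally, we evaluate the readouts. The function $\sin(2\pi ma_T)$ depends only on $m$ modulo $P$. Assume $0\le m<P$ and take
$$
n=Q(P^2+m)\le2Q_{2T}/P\le2^{C_1T}.
$$
By Eq. (S4), replacing $\zeta_j$ with $\zeta_j^{2T}$ in Eq. (5) changes $\psi_n$ by $O(1/P)$. Make this replacement and fix $\boldsymbol x\in\mathcal X$.

If $\rho_j(\boldsymbol x)\le2$, then $\zeta_j^{2T}(\boldsymbol x)\in\Gamma_T$. The $j$th term of Eq. (5) vanishes because $Q$ divides $n$, and $\lambda_j(\boldsymbol x)=0$ as well. Otherwise let $\boldsymbol z_j$ be the center of the $j$-cube containing $\boldsymbol x$. By Eqs. (S2) and (S3), the $j$th term equals
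$$
2\sin\Big[\Big(1+\frac m{P^2}\Big)\arcsin\frac{\lambda_j(\boldsymbol x)}2\Big]\,\sin\big(2\pi ma_T(\bar{\boldsymbol z}_j)\big).
$$
Consequently,
$$
\psi_n(\boldsymbol x)=\sum_{j:\,\lambda_j(\boldsymbol x)>0}\lambda_j(\boldsymbol x)\sin\big(2\pi ma_T(\bar{\boldsymbol z}_j)\big)+O(2^{-T}). \tag{S5}
$$
Neither $\lambda_j(\boldsymbol x)$ nor $\bar{\boldsymbol z}_j$ depends on $m$. Up to the last term of Eq. (S1), $\sum_kw_k\psi_{n_k}(\boldsymbol x)$ is thus a convex combination of the values $f(\bar{\boldsymbol z}_j)$. Since $\|\bar{\boldsymbol z}_j-\boldsymbol x\|_2\le\sqrt d\,2^{-T}$, Eq. (S1) follows. ∎

## II. Proof of Result 1

*Choice of the codes.—* We use two elementary facts.

First, codes can be merged. Suppose $a^{(1)},a^{(2)},\dots$ are finitely many codes with pairwise coprime moduli. Their sum $a$ is a code whose modulus is the product of the moduli. By the Chinese remainder theorem, every integer combination of the $a^{(i)}$ is congruent modulo 1 to $ma$ for some integer $m$.

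Second, consider a partition of $\mathcal X$ into cells numbered $\nu=1,\dots,M$. Its *digit code in base $B$* equals $B^{-\nu}$ on cell $\nu$ and has modulus $B^M$. If $m=\sum_\nu m_\nu B^{\nu-1}$ with $0\le m_\nu<B$, then on cell $\nu$,
$$
ma\equiv\frac{m_\nu}B+\sum_{\nu'<\nu}m_{\nu'}B^{\nu'-1-\nu}\pmod1. \tag{S6}
$$
Choosing the digits in order, we can put each phase within $1/B$ of any prescribed value modulo 1. Hence every function $y$ that is constant on the cells admits an integer $m$ with
$$
\big\|\,y-\|y\|_\infty\sin(2\pi ma)\big\|_\infty\le\frac{2\pi}B\|y\|_\infty. \tag{S7}
$$

By Bertrand's postulate, for every $i\ge1$ there are three distinct primes $p_i,p_i',p_i''$ between $8^i$ and $8^{i+1}$. The *cells of level $l$* are the $2^{ld}$ cubes of the dyadic partition of $\mathcal X$. Fix $T$, put $l_0=\lfloor(\log T)/d\rfloor$, and call the cells of level $l_0$ *blocks*. Let $a_T$ be the sum of the following codes.

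1. For $0\le i\le l_0$, take the digit code of level $l_0-i$ in base $p_{e(i)+2}$, where $e(i)=i+\lceil2^{i/2}\rceil$.

2. Take the digit code $\alpha$ of the blocks in base 4.

3. For $1\le i\le\sqrt T$, put $M=2^{id}$ and $q=p'_{id+1}>8M^3$. Choose a Sidon set $b_1,\dots,b_M$ in $\mathbb Z/q\mathbb Z$, so that $b_\nu+b_{\nu'}$ determines the unordered pair $\{\nu,\nu'\}$. A greedy choice works because each step excludes fewer than $2M^3$ residues. Take the code $\beta_i$ that equals $b_\nu/q$ on the $\nu$th cell of level $l_0+i$ inside every block.

4. Let $l_1$ be the largest integer with $2^{l_1d}\le T/\log T$. Take the digit code of level $l_1$ in base $p''_{\log T}>T$.

5. Number the triadic cubes of side $3^{-l}$ by $\tau_l\in\{0,\dots,3^{ld}-1\}$ so that $\tau_{l+1}\equiv\tau_l\pmod{3^{ld}}$ as functions on $\mathcal X$. Take the code $\tau_T/3^{Td}$ and the constant code $1/5$.

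The moduli are powers of distinct primes. The logarithms of those in items 1 and 3 sum, respectively, to
$$
O\Big(\sum_{i\le l_0}2^{(l_0-i)d}e(i)\Big)=O(T),\qquad O\Big(\sum_{i\le\sqrt T}i\Big)=O(T).
$$
Each other item also contributes $O(T)$, and item 5 contributes at least $T$. Lemma S1 therefore applies and fixes the gate.

We call $w\sin(2\pi ma_T)$, with $m\in\mathbb Z$, a *term of weight $w$*. The next lemma produces the factor $\log R$: each term serves all the blocks at once.

**Lemma S2.** *There is an absolute constant $C_2$ with the following property. Let $1\le i\le\sqrt T$, and let $y$ be constant on the cells of level $l_0+i$. Then some sum $f$ of $C_22^{id}$ terms, with weights at most $\|y\|_\infty$ in absolute value, is constant on these cells and satisfies $\|y-f\|_\infty\le\|y\|_\infty/4$.*

We use the rounding form of Spencer's theorem.

**Theorem S1 (Ref. [15]).** *There is an absolute constant $C_S$ such that, for every matrix $A\in[-1,1]^{M\times L}$ and every $u\in[-1,1]^L$, some $\epsilon\in\{-1,1\}^L$ satisfies $\|A(u-\epsilon)\|_\infty\le C_S\sqrt M$.*

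*Proof of Lemma S2.—* We may assume $\|y\|_\infty=1$. Take $M,q,b_\nu$ from item 3. Let $J=C_2M$, where $C_2\ge\max\{1600,12C_S\}$ is an integer.

For $v\in\mathbb R^M$ put $Z_v(\xi)=\sum_\nu v_\nu\exp(2\pi\mathrm i\,\xi b_\nu/q)$. If $\|v\|_2=1$ and $\xi$ is uniform in $\mathbb Z/q\mathbb Z$, then $\mathbb E|Z_v|^2=1$. The Sidon property gives $\mathbb E|Z_v|^4\le2$. Hölder's inequality now gives $\mathbb E|Z_v|\ge2^{-1/2}$.

Let $Y_v=|\operatorname{Re}Z_v|+|\operatorname{Im}Z_v|$, so that $|Z_v|\le Y_v\le\sqrt2|Z_v|$. Each summand of $Y_v$ has the form $|\langle v,\phi(\xi)\rangle|$ with $\|\phi(\xi)\|_2\le\sqrt M$. Take independent uniform $\xi_1,\dots,\xi_J$ and independent uniform signs $\eta_k$. The symmetrization and contraction inequalities [17] give
$$
\mathbb E\sup_{\|v\|_2=1}\Big|\frac1J\sum_k|\langle v,\phi(\xi_k)\rangle|-\mathbb E|\langle v,\phi\rangle|\Big|
\le\frac4J\,\mathbb E\Big\|\sum_k\eta_k\phi(\xi_k)\Big\|_2
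\le4\sqrt{\frac MJ}\le\frac1{10}.
$$
Adding the bounds for the two summands, we find $\xi_1,\dots,\xi_J$ with $J^{-1}\sum_kY_v(\xi_k)\ge2^{-1/2}-1/5>1/2$ for all unit vectors $v$. Fix them. For every $v\in\mathbb R^M$,
$$
\sum_{k=1}^J|Z_v(\xi_k)|\ge\frac J3\|v\|_2\ge\frac J{3\sqrt M}\|v\|_1. \tag{S8}
$$

We take
$$
f=\frac{3\sqrt{2M}}J\sum_{k=1}^J\sin2\pi(\xi_k\beta_i+\mu_k\alpha), \tag{S9}
$$
with integers $\mu_k$ still to be chosen. By the merging property, this is a sum of $J$ terms of weight at most one. It is constant on the cells of level $l_0+i$.

Treat the blocks in order, choosing one base-4 digit of every $\mu_k$ at each block. By Eq. (S6), later digits do not affect earlier blocks. On the current block, the four choices for $\mu_k$ turn the $k$th sine into
$$
\sin\Big(\vartheta_k+\frac\pi4+\frac{r\pi}2\Big),\qquad r=0,1,2,3,
$$
where $\vartheta_k(\nu)=2\pi\xi_kb_\nu/q+\varphi_k$ and the constant $\varphi_k$ is determined by the earlier digits. These are exactly the four vectors $2^{-1/2}(\pm\sin\vartheta_k\pm\cos\vartheta_k)$ in $\mathbb R^M$.

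Let $A$ be the $M\times2J$ matrix with columns $\sin\vartheta_k$ and $\cos\vartheta_k$. On this block we can therefore realize $f=(3\sqrt M/J)A\epsilon$ for every $\epsilon\in\{-1,1\}^{2J}$. Whatever the constants $\varphi_k$ are, Eq. (S8) gives
$$
\|A^{\mathsf T}v\|_1\ge\sum_k|Z_v(\xi_k)|\ge\frac J{3\sqrt M}\|v\|_1.
$$
Comparing support functions, we see that $(3\sqrt M/J)A[-1,1]^{2J}$ contains $[-1,1]^M$. On the block we can thus write $y=(3\sqrt M/J)Au$ with $u\in[-1,1]^{2J}$. Theorem S1 supplies $\epsilon$ for which $|y-f|\le3C_SM/J\le1/4$ there. ∎

*Proof of Result 1.—* Given $R$, let $T\ge2$ be the largest power of two with $2^{C_1T}\le R$. If there is none, then $R$ and $K$ are bounded and the error bounds hold with the zero function. Otherwise,
$$
C_1T\le\log R<2C_1T.
$$
Choose $c$ so small that $R^c\le2^{T/3}$ and $c\sqrt{\log R}\le\sqrt T$. In all three parts, $K\le2^{T/3}$. For $g\in\mathcal G$ and bounded weights, the last two terms of Eq. (S1) are then $O(K2^{-T})=O(1/(KT))$, which is within each claimed bound. It remains to approximate $g$ by at most $K$ terms of bounded weight.

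Let $g_l$ take on each cell of level $l$ the value of $g$ at its center. Then $\|g-g_l\|_\infty\le\frac12\sqrt d\,2^{-l}$.

(a) Call $f$ *accurate at level $l$* if it is constant on the cells of level $l$ and $\|g-f\|_\infty\le2\sqrt d\,2^{-l}$. For $l<0$ we regard $\mathcal X$ as the only cell, so that $f=0$ is accurate.

We first reach level $l_0$ with few terms. Let $0\le i\le l_0$ and $l=l_0-i$, and suppose $f$ is accurate at level $l_0-e(i)$. The function $y=g_l-f$ is constant on the cells of level $l$, and $\|y\|_\infty\le3\sqrt d\,2^{e(i)-l}$. Apply Eq. (S7) with the code of item 1, whose base exceeds $64\cdot2^{e(i)}$. One term approximates $y$ within $\frac12\sqrt d\,2^{-l}$, and adding it makes $f$ accurate at level $l$.

Set $i_0=0$ and $i_{k+1}=e(i_k)$, and let $k_*$ be the first index with $i_{k_*}>l_0$. This sequence is strictly increasing, and $i_{k+2}\ge2^{i_k}$ once $i_k\ge8$. Hence $k_*=O(\log^*T)$. Start from $f=0$ and apply the preceding step with $i=i_{k_*-1},\dots,i_0$. We reach level $l_0$ with $k_*$ terms.

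Now let $l=l_0+i$ with $1\le i\le\sqrt T$, and suppose $f$ is accurate at level $l-1$. Then $\|g_l-f\|_\infty\le\frac92\sqrt d\,2^{-l}$. Apply Lemma S2 to $g_l-f$ and add the resulting terms. The new error is at most
$$
\Big(\frac98+\frac12\Big)\sqrt d\,2^{-l}\le2\sqrt d\,2^{-l},
$$
so the new sum is accurate at level $l$.

We therefore reach level $l_0+i$ with at most $k_*+2C_22^{id}$ terms. Each weight is bounded by the norm of a residual $g_l-f$, and hence is $O(1)$.

For sufficiently large $C$, the condition $K\ge C\log^*R$ implies $K\ge\max\{2k_*,4C_2\}$. Take the largest $i\ge0$ with $4C_22^{id}\le K$. Then $i\le\log K\le\sqrt T$, and at most $K$ terms are used. The error is
$$
O(2^{-l_0-i})=O\big((TK)^{-1/d}\big)=O\big((K\log R)^{-1/d}\big).
$$

(b) Use the code of item 4. By Eq. (S6), we can choose $m$ so that $\sin(2\pi ma_T)$ is within $2\pi/T$ of $g_{l_1}$. The error is
$$
O(2^{-l_1}+1/T)=O\big((\log T/T)^{1/d}\big).
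$$
For any continuous $g:\mathcal X\to[-1,1]$, the same choice gives error at most $\omega_g(\sqrt d\,2^{-l_1})+2\pi/T$. Letting $T\to\infty$ in Eq. (S1) proves the last assertion of (b).

(c) The case $K=1$ holds with the zero function. Otherwise take the largest $l\ge0$ with $2\cdot3^{ld}\le K$, and put $M=3^{ld}$. Since $l\le T$, the function $\tau_l/M$ is congruent modulo 1 to an integer multiple of the code $\tau_T/3^{Td}$.

Sample $g$ at the centers of the triadic cubes of side $3^{-l}$. By the discrete Fourier transform, the resulting step function is a combination of $M$ functions $\sin(2\pi\xi\tau_l/M)$ and $\cos(2\pi\xi\tau_l/M)$, with coefficients of absolute value at most 2. Each sine is one term. Each cosine is a sum of two terms, by the constant code $1/5$ and the identity
$$
\cos\vartheta=\frac{\sin(\vartheta+2\pi/5)-\sin(\vartheta-2\pi/5)}{2\sin(2\pi/5)}.
$$
We obtain at most $2M\le K$ terms of bounded weight, with error $O(3^{-l})=O(K^{-1/d})$. ∎

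## III. Proof of Result 2

*Proof.—* For fixed depths, the functions in Eq. (2) form a real linear space of dimension at most $s=KD^2$. Thus $\mathcal F_V(K,R)$ is a union of at most $(R+1)^K$ such spaces. Put
$$
H=K\big(D^2+\log(R+1)\big),\qquad q=\lceil(3H)^{1/d}\rceil,\qquad M=q^d.
$$
Every assignment of the values $\pm1/(2q)$ to the $M$ points of $q^{-1}\{1,\dots,q\}^d$ is 1-Lipschitz and extends to a member of $\mathcal G$. If $\mathcal E_V(K,R)<1/(2q)$, then $\mathcal F_V(K,R)$ realizes all $2^M$ strict sign patterns on these points.

An arrangement of $M$ hyperplanes in $\mathbb R^s$ has at most
$$
\sum_{i\le s}\binom Mi\le2^s\sum_{i=0}^M\binom Mi2^{-i}=2^s(3/2)^M
$$
regions. This bounds the number of patterns realized by one space. We would obtain $(4/3)^M\le2^H$, which is false because $M\ge3H$ and $(4/3)^3>2$. Therefore $\mathcal E_V(K,R)\ge1/(2q)\ge\frac14(3H)^{-1/d}$. ∎

## IV. Proof of Result 3

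We use the following published results.

**Theorem S2 (Vitushkin–Henkin [18]).** *Let $c_1,\dots,c_J$ be continuous and $\varphi_1,\dots,\varphi_J$ continuously differentiable real functions on a closed square $S\subset\mathbb R^2$. The sums $\sum_\mu c_\mu\cdot(h_\mu\circ\varphi_\mu)$, with arbitrary continuous $h_\mu:\mathbb R\to\mathbb R$, are not dense in $C(S)$.*

**Theorem S3 (Ref. [19]).** *A continuous map with finite fibers from a compact metric space onto a metric space does not lower topological dimension. A subset of $\mathbb R^d$ of dimension $d$ has nonempty interior.*

*Proof of Result 3.—* Take any nonempty open subset of the interior of $\mathcal X$. Within it, choose a point where the number $k+1\le D$ of distinct eigenvalues of $V$ is maximal. This number is lower semicontinuous, so it is constant on a small closed cube $B$ around the point. After shrinking $B$, Riesz projections give
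$$
V(\boldsymbol x)=\sum_{j=0}^ke^{2\pi i\theta_j(\boldsymbol x)}\Pi_j(\boldsymbol x),
$$
where $\theta_j$ and $\Pi_j$ are continuous. They are continuously differentiable if $V$ is. A scalar phase does not affect Eq. (1), so we may assume $\theta_0=0$. On $B$,
$$
\psi_{n,O}=\sum_{j,j'}\langle0|\Pi_{j'}O\Pi_j|0\rangle\,e^{2\pi in(\theta_j-\theta_{j'})}.
$$
Expand $O$ in a fixed basis of Hermitian matrices and take real parts. Every $f\in\mathcal F_V$ then has the form
$$
f(\boldsymbol x)=\sum_{\mu=1}^Jc_\mu(\boldsymbol x)\,h_\mu(\varphi_\mu(\boldsymbol x)),\qquad\boldsymbol x\in B, \tag{S10}
$$
with $J\le2D^4$. Here the $c_\mu$ are continuous, each $\varphi_\mu$ is a difference $\theta_j-\theta_{j'}$, and only the continuous functions $h_\mu$ depend on $f$.

By the Tietze extension theorem, the UAP implies density on every closed subset of $B$. In particular, $\mathcal F_V$ realizes all functions on every finite subset of $B$.

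If $V$ were continuously differentiable on the chosen open set, restricting Eq. (S10) to a two-dimensional square in $B$ would contradict Theorem S2. This proves the assertion about smoothness.

Now suppose $D\le d+1$, so that $k\le d$, and consider $\boldsymbol\theta=(\theta_1,\dots,\theta_k):B\to\mathbb R^k$. On a fiber of $\boldsymbol\theta$, the functions in Eq. (S10) span a space of dimension at most $J$. Every fiber therefore has at most $J$ points. By Theorem S3, $k=d$ and $\boldsymbol\theta(B)$ has nonempty interior.

For any integer $q$, the image thus contains a grid $\boldsymbol\theta^0+\eta\{1,\dots,q\}^d$ with $\eta>0$. Choose one preimage of each grid point. On these $q^d$ points, each $\varphi_\mu$ takes at most $2q$ values, so the functions in Eq. (S10) span a space of dimension at most $2qJ$. For $q>2J$ and $d\ge2$, this is smaller than $q^d$, a contradiction. Hence $D\ge d+2$. ∎
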